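# Optimal information bounds for Hessian scores via the Poincaré inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Markov structure of a smooth positive density can be read from its Hessian score, the mean square of a mixed derivative of the log-density. Baptista, Marzouk, Morrison and Zahm proved that this score bounds the conditional mutual information when the one- and two-dimensional conditionals satisfy logarithmic Sobolev inequalities. Here we assume only a Poincaré inequality for the two-dimensional conditional, and we determine the best possible bound up to a universal factor. Let $w$ be the score multiplied by the squared Poincaré constant. The worst-case conditional mutual information has order $w\log(1/w)$ for small $w$ and order $w^{1/4}$ for large $w$. The squared Hellinger distance to conditional independence is at most a constant times $w$. A fourth-root bound persists when the conditional Poincaré constant is unbounded but has a moment of order $2/3$. The information bound uses a planar metric built from the score, and it is attained by densities modeled on binary trees.

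## 1 Introduction

Let $\boldsymbol Z=(Z_1,\dots,Z_d)$ be a random vector with a smooth, strictly positive density $\pi$. Its undirected graphical model omits the edge $(i,j)$ when $Z_i$ and $Z_j$ are independent given the other variables $\boldsymbol Z_{-ij}$. This happens exactly when $\partial_i\partial_j\log\pi$ vanishes identically (Spantini et al., 2018). Baptista et al. (2021) therefore learn the graph by thresholding an estimate of the *Hessian score*
$$
\Omega_{ij}=\mathbb E\,|\partial_i\partial_j\log\pi(\boldsymbol Z)|^2 .
$$
The Kullback–Leibler error of imposing one such conditional independence is the conditional mutual information (CMI) $I(Z_i;Z_j|\boldsymbol Z_{-ij})$. Our aim is to find how large the CMI can be for a given score.

The main theorem of Baptista et al. (2021, Theorem 2) states that
$$
I(Z_i;Z_j|\boldsymbol Z_{-ij})\le C_0^2\,\Omega_{ij},\tag{1}
$$
provided that every conditional law of one or two variables given the rest has logarithmic Sobolev constant at most $C_0$. Some connectivity assumption is necessary: two distant Gaussian modes on a diagonal carry about one bit of information and almost no score. The assumptions of (1), however, force sub-Gaussian conditional tails. They also exclude connected densities whose one-dimensional slices break into distant modes.

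Later work has kept assumptions of similar strength. Baptista et al. (2022) extend (1) to blocks of variables under a subspace logarithmic Sobolev inequality. Lacker et al. (2022) and Arnese and Lacker (2026) use off-diagonal Hessian entries to compare strongly log-concave measures with products. Another line of research uses first derivatives. It bounds information by Fisher information under logarithmic Sobolev or log-concavity assumptions (Aras et al., 2019; F. Li et al., 2024; M. Li et al., 2024), and Hellinger errors under a Poincaré inequality (Cui and Tong, 2022). Passing from first derivatives to the score by the usual argument requires a Poincaré inequality on each slice.

This paper assumes nothing about the slices and only a Poincaré inequality for the pair. It makes three contributions.

First, we bound the CMI by a universal multiple of $\Psi(C_0^2\Omega_{ij})$, where $C_0$ is now a Poincaré constant. The function $\Psi(w)$ has order $w\log(1/w)$ near zero and equals $w^{1/4}$ for $w\ge1$.

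Second, we show that $\Psi$ is optimal, up to a universal factor, at every value of its argument.

Third, we prove that a linear bound of the form (1) does hold under the Poincaré inequality if the CMI is replaced by the squared Hellinger distance.

Section 2 states these results. Section 3 constructs the metric behind the upper bound, Section 4 presents the extremal examples, and Section 5 discusses open questions. Appendix A proves the main theorem. Appendices B, C and D prove the results on the metric, the Hellinger distance and the examples.

## 2 Bounds on conditional dependence

Throughout, $K$ and $c$ denote positive universal constants that may change from line to line, and logarithms are natural.

**Definition 1.** The *Poincaré constant* $C_P(\pi)$ of a probability density $\pi$ is the least $C\in[0,\infty]$ such that $\operatorname{Var}_\pi f\le C\,\mathbb E_\pi|\nabla f|^2$ for all bounded, continuously differentiable $f$.

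For positive continuous $\pi$, mollification and truncation extend the inequality to all locally Lipschitz $f$ with $\mathbb E|\nabla f|^2<\infty$. Summing over coordinates extends it to maps into a separable Hilbert space. In the normalization of (1), the Poincaré constant never exceeds the logarithmic Sobolev constant.

Set $\Psi(0)=0$ and
$$
\Psi(w)=\begin{cases}w\left(1+\tfrac34\log\tfrac1w\right),&0<w\le1,\\[2pt] w^{1/4},&w\ge1.\end{cases}
$$
This function is increasing and concave, and $\Psi(w)\le w^{1/4}$ for all $w$.

**Theorem 2.** *Let $\pi$ be a strictly positive $C^2$ probability density on $\mathbb R^d$. Fix $i\ne j$, and let $C(\boldsymbol z_{-ij})$ be the Poincaré constant of $(z_i,z_j)\mapsto\pi(z_i,z_j|\boldsymbol z_{-ij})$. If $C(\boldsymbol Z_{-ij})\le C_0<\infty$ almost surely, then*
$$
I(Z_i;Z_j|\boldsymbol Z_{-ij})\le K\,\Psi(C_0^2\,\Omega_{ij}).\tag{2}
$$
*If only $\mathbb E\,C(\boldsymbol Z_{-ij})^{2/3}<\infty$, then*
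$$
I(Z_i;Z_j|\boldsymbol Z_{-ij})\le K\big(\mathbb E\,C(\boldsymbol Z_{-ij})^{2/3}\big)^{3/4}\,\Omega_{ij}^{1/4}.\tag{3}
$$

Appendix A gives the proof. The next theorem, proved in Section 4, shows that only the constant in (2) can be improved.

**Theorem 3.** *For all $d\ge2$ and $C_0,\omega>0$ there is a strictly positive $C^2$ density on $\mathbb R^d$ with $C(\boldsymbol z_{-12})\le C_0$ everywhere, $\Omega_{12}\le\omega$, and*
$$
I(Z_1;Z_2|\boldsymbol Z_{-12})\ge c\,\Psi(C_0^2\omega).
$$

The logarithm in $\Psi$ comes from rare events, and it disappears in Hellinger distance. Let $\pi^{ij}(\boldsymbol z)=\pi(z_i|\boldsymbol z_{-ij})\pi(z_j|\boldsymbol z_{-ij})\pi(\boldsymbol z_{-ij})$. The following is proved in Appendix C.

**Theorem 4.** *Under the assumptions of (2),*
$$
\int\big(\sqrt\pi-\sqrt{\pi^{ij}}\big)^2\,d\boldsymbol z\le1040\,C_0^2\,\Omega_{ij}.
$$

We now compare (2) with (1). The logarithmic Sobolev assumptions of (1) imply the Poincaré assumption of (2) with the same $C_0$. When both results apply, (2) replaces linear growth by a fourth root for large scores, while (1) remains the smaller bound for small scores. By Theorem 3, the extra logarithm cannot be avoided under the Poincaré inequality.

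The class of admissible densities is also larger. For instance, let $Z_1$ be logistic and let $Z_2=\sqrt{1+Z_1^2}+N$, with $N$ an independent standard normal variable. The pair is a Lipschitz image of $(Z_1,N)$, so its Poincaré constant is finite. Its exponential tails rule out a logarithmic Sobolev inequality. Its slices do not even have bounded Poincaré constants, since $\operatorname{Var}(Z_1|Z_2=y)\to\infty$ as $y\to\infty$.

**Remark 5 (Gaussian case).** For a standard bivariate Gaussian with correlation $r$, we have $C_P^2\Omega_{12}=r^2/(1-|r|)^2$. As $|r|\to1$, the bound (1) has order $(1-|r|)^{-2}$ and (2) has order $(1-|r|)^{-1/2}$. As $r\to0$, the left side in Theorem 4 is asymptotic to $r^2/4$, so the linear rate there is optimal.

## 3 A metric adapted to the score

Conditioning and rescaling reduce Theorems 2 and 4 to the following *bivariate setting*, which we use here and in Appendices A–C. The vector $Z=(X,Y)$ has a strictly positive $C^2$ density $\pi$ on $\mathbb R^2$ with $C_P(\pi)\le1$, and
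$$
H=\partial_x\partial_y\log\pi,\qquad w=\mathbb EH^2<\infty,\qquad h(x,y)=\frac{\pi(x,y)}{\pi_X(x)\pi_Y(y)} .
$$
Thus $I(X;Y)=\mathbb E\log h$. We write $\|\cdot\|$ for the norm of $L^2(\pi)$. If $f$ vanishes with probability at least $1/2$, then $(\mathbb Ef)^2\le\frac12\mathbb Ef^2$, and so
$$
\|f\|^2\le2\|\nabla f\|^2.\tag{4}
$$

The function $H$ is the local dependence function of Holland and Wang (1987): its integral over a rectangle is a log odds ratio. Hence $\pi$ is nearly a product on any rectangle where $\iint|H|$ is small. We build a metric in which a ball of radius $R$ is covered by $e^{O(R)}$ such rectangles. We then show that, for large $w$, one ball of radius $O(w^{1/4})$ carries half of the mass.

### 3.1 Construction of the metric

For a positive continuous weight $p$ on $\mathbb R$ and a compact interval $J$, define
$$
m(J)=\int_Jp,\qquad r(J)=\int_J\frac1p,\qquad\tau(J)=m(J)\,r(J)\ge|J|^2 .
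$$
We call $m$ the mass and $r$ the resistance. Their product is familiar from Muckenhoupt's (1972) criterion. Fix a scale $t\in(0,1]$ and set
$$
Af(s)=\sup_{\substack{J\ni s\\ \tau(J)\le t}}\int_J|f|,\qquad
Mf(s)=\sup_{\substack{J\ni s\\ 0<|J|\le1}}\frac{\int_J|f|}{p(s)\,r(J)},\qquad
\sigma=\frac{Ap}{t\,p}.
$$
The function $\sigma$ is a variant of Otelbaev's function (see Fulsche and Nursultanov, 2020).

On $\mathbb R^2$, let $A_1,M_1,\sigma_1$ denote these objects on horizontal lines, with weight $\pi(\cdot,y)$. Let $A_2,M_2,\sigma_2$ denote them on vertical lines, with weight $\pi(x,\cdot)$. Put
$$
\rho_1=M_1A_2H+\sigma_1,\qquad\rho_2=M_2A_1H+\sigma_2,\qquad\rho=\sqrt{\rho_1^2+\rho_2^2}.
$$
The *length* of a polygonal path with axis-parallel sides is $\int(\rho_1|dx|+\rho_2|dy|)$. Let $D(z,z')$ be the infimum of the lengths of such paths from $z$ to $z'$.

### 3.2 Properties of the metric

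The next three propositions are proved in Appendix B.

**Proposition 6.** *The functions $\rho_1,\rho_2$ are positive and continuous. For every bounded, locally Lipschitz $f$,*
$$
\|\rho f\|\le K\big(\sqrt{tw}\,\sup|f|+t^{-1/2}\|f\|+\|\nabla f\|\big).
$$

In particular, for any point $o$, the function $D(o,\cdot)$ is locally Lipschitz and $|\nabla D(o,\cdot)|\le\rho$ almost everywhere.

**Proposition 7.** *For every $o\in\mathbb R^2$, $\ \mathbb E\big[h(Z)\,e^{-330D(o,Z)}\big]\le4$.*

**Proposition 8.** *There is a point $o\in\mathbb R^2$ with $\mathbb P\big(D(o,Z)\le K\|\rho\|\big)\ge1/2$.*

Of the three, only Proposition 8 uses the Poincaré inequality. That inequality makes $D(o,Z)$ concentrated, and planarity forces its typical value to be small. The principle is known for planar graphs, from the embeddings of Rabinovich (2008) and the eigenvalue bounds of Biswal et al. (2010). We derive the version we need from shortest-path separators.

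## 4 Examples

This section proves Theorem 3. Each example is a sum of product densities indexed by a tree, in which only parents and children overlap. Narrow spikes allow either coordinate to identify the vertex. The spikes lie outside the overlaps, so they do not contribute to the score.

Let $T$ be a finite rooted tree of depth at most $L$, where $L\ge1$, with at most two children per vertex. Write $\varnothing$ for the root, $|v|$ for the depth of $v$, $v^-$ for its parent, and $T_v$ for the subtree rooted at $v$.

**Proposition 9.** *Let $0<g_v\le m_v$ for $v\in T$, with $\sum_vm_v=1$. Assume that every $v\ne\varnothing$ satisfies*
$$
g_v\le g_{v^-}\le2g_v,\qquad\sum_{u\in T_v}m_u\le L\,g_v .
$$
*Then some strictly positive $C^2$ density $\pi$ on $\mathbb R^2$ has*
$$
C_P(\pi)\le KL^2,\qquad\Omega_{12}\le K\sum_{v\ne\varnothing}g_v,\qquad I(Z_1;Z_2)\ge\frac15\sum_vm_v\log_+\frac1{13m_v}.
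$$

Appendix D gives the construction.

### 4.1 A rare branch

Take a root with one child $v$, and let $L=1$. For $0<m<1/13$, set $m_v=g_v=g_\varnothing=m$ and $m_\varnothing=1-m$. Then
$$
C_P^2\,\Omega_{12}\le Km,\qquad I(Z_1;Z_2)\ge\frac m5\log\frac1{13m}.
$$

**Remark 10 (Blocks of variables).** Take $n$ independent copies of this example with $m=1/n$, and group the first and second coordinates into two blocks. The Poincaré constant stays bounded by tensorization, and so does the sum of the scores between the blocks. The mutual information is at least $\frac15\log(n/13)$. Thus the dimension-free block inequality of Baptista et al. (2022) has no analogue under the joint Poincaré inequality.

### 4.2 A full binary tree

For $L\ge13$, take the full binary tree with levels $0,\dots,L-1$, and set $m_v=g_v=2^{-|v|}/L$. Each level has total mass $1/L$, so
$$
C_P^2\,\Omega_{12}\le KL^4,\qquad I(Z_1;Z_2)\ge\frac{(L-1)\log2}{10}.
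$$

**Proof of Theorem 3.** Let $w=C_0^2\omega$. For small $w$, use Section 4.1 with $m=w/K$. For large $w$, use Section 4.2 with $L=\lfloor(w/K)^{1/4}\rfloor$. For the remaining compact range of $w$, use one fixed example from Section 4.1. In each case $C_P^2\Omega_{12}\le w$ and $I(Z_1;Z_2)\ge c\Psi(w)$. A dilation of the plane preserves both quantities and makes $C_P=C_0$. Finally, append $d-2$ independent Gaussian coordinates. ∎

## 5 Discussion

Theorems 2 and 3 determine, up to a universal factor, how much conditional dependence a given Hessian score allows under a Poincaré inequality. For structure learning, a pair whose true score is at most $\omega$ can be made conditionally independent at a Kullback–Leibler cost of at most $K\Psi(C_0^2\omega)$. This holds in every dimension $d$, and it permits exponential tails and multimodal slices. Several questions remain.

**Constants.** We have not optimized $K$, and the value produced by the proof is large. Numerical certificates would need a sharper argument.

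**Blocks of variables.** Remark 10 rules out a dimension-free information bound for blocks. We do not know whether Theorem 4 has a dimension-free version when both variables are vectors.

**Many edges.** Our results concern one pair at a time. It would be useful to bound the error of deleting many edges together under comparably weak assumptions.

## Appendix A. Proof of Theorem 2

We first prove $I(X;Y)\le K\Psi(w)$ in the bivariate setting. The case $w=0$ follows from Theorem 4. Let $o$ be the point of Proposition 8 and let $R_0=K\|\rho\|$ be the radius there. Put
$$
G=(D(o,\cdot)-R_0)_+,\qquad\Theta=h\,e^{-330D(o,\cdot)} .
$$
Then $G$ vanishes with probability at least $1/2$, $|\nabla G|\le\rho$, and $\mathbb E\Theta\le4$ by Proposition 7. Moreover,
$$
\log h\le\log\Theta+330(R_0+G).\tag{5}
$$

**Large scores.** Let $w\ge1$ and take $t=w^{-1/2}$. Proposition 6 with $f=1$ gives $\|\rho\|\le Kw^{1/4}$, and (4) gives $\mathbb EG\le\sqrt2\|\rho\|$. By (5) and Jensen's inequality, $I(X;Y)\le\log4+Kw^{1/4}$, which is the claim.

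**Small scores.** Let $0<w<1$ and take $t=1$, so that $R_0\le K$. We adapt the classical passage from a spectral gap to exponential tails (Gromov and Milman, 1983). Let $f=\min(e^{\varepsilon G},w^{-1/2})$. Then $|\nabla f|\le\varepsilon\rho f$, and (4) applied to $f-1$ gives $\|f\|\le1+\sqrt2\,\varepsilon\|\rho f\|$. By Proposition 6,
$$
\|\rho f\|\le K(2+3\varepsilon\|\rho f\|).
$$
The norm $\|\rho f\|$ is finite, so a small universal $\varepsilon$ yields $\|f\|+\|\rho f\|\le K$.

Set $R=(2\varepsilon)^{-1}\log(1/w)$. On $\{G>R\}$ we have $f^2=1/w$, so
$$
\mathbb P(G>R)\le Kw,\qquad\mathbb E[\rho^2;\,G>R]\le Kw .
$$
By (4), $\mathbb E(G-R)_+^2\le Kw$. Cauchy–Schwarz then gives $\mathbb E(G-R)_+\le Kw$. Also $\mathbb E\log_+(w\Theta)\le4w$. Hence, by (5),
$$
\mathbb E(\log h-\ell)_+\le Kw,\qquad\text{where }\ \ell=\log\tfrac1w+330(R_0+R)\le K\log\tfrac ew .\tag{6}
$$

We now pass from Hellinger distance to relative entropy, in the manner of Wong and Shen (1995). If $h\le4$, then $h\log h-h+1\le(h-1)^2\le9(\sqrt h-1)^2$. If $h>4$, then $h\le4(\sqrt h-1)^2$. In both cases,
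$$
h\log h-h+1\le(9+4\ell)(\sqrt h-1)^2+h(\log h-\ell)_+ .
$$
Integrate against $\pi_X\pi_Y$. Theorem 4 and (6) give $I(X;Y)\le Kw\log(e/w)$, which is the claim.

**General $d$.** Dividing both coordinates of a bivariate vector by $\sqrt{C_P}$ makes its Poincaré constant one. It multiplies the score by $C_P^2$ and preserves the mutual information. Apply this to each conditional law, and write
$$
C=C(\boldsymbol Z_{-ij}),\qquad\omega=\mathbb E\big[|\partial_i\partial_j\log\pi|^2\,\big|\,\boldsymbol Z_{-ij}\big].
$$
Conditioning does not change the mixed derivative, so
$$
I(Z_i;Z_j|\boldsymbol Z_{-ij})\le K\,\mathbb E\,\Psi(C^2\omega),\qquad\mathbb E\omega=\Omega_{ij}.
$$
Monotonicity and concavity of $\Psi$ give (2). The bound $\Psi(C^2\omega)\le C^{1/2}\omega^{1/4}$ and Hölder's inequality give (3). ∎

## Appendix B. Proofs of the metric results

**Lemma 11.** *For any positive continuous weight $p$ on $\mathbb R$, the following hold in the norm $\|\cdot\|_p$ of $L^2(p)$, the last for locally Lipschitz $f$:*
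$$
\|Af\|_p\le5\sqrt t\,\|f\|_p,\qquad\|Mf\|_p\le K\|f\|_p,\qquad\|\sigma f\|_p\le5t^{-1/2}\|f\|_p+K\|f'\|_p .
$$

**Proof.** Cut $\mathbb R$ into blocks $B_k=[s_k,s_{k+1}]$ with $\tau(B_k)=t$. Such blocks exist because $\tau(J)\ge|J|^2$. Their endpoints cannot accumulate, because $p$ is positive and continuous.

Let $s$ be interior to $B_k$. An interval $J\ni s$ with $\tau(J)\le t$ lies in $B_{k-1}\cup B_k\cup B_{k+1}$, so we split $\int_J|f|$ into three parts. The middle part is at most $\int_{B_k}|f|$, and Cauchy–Schwarz gives
$$
m(B_k)\Big(\int_{B_k}|f|\Big)^2\le t\int_{B_k}f^2p .
$$

For the right part, put $\mu(s)=m([s,s_{k+1}])$. Then $r(J\cap B_{k+1})\le t/\mu(s)$. Parametrize $B_{k+1}$ by the resistance $\varrho$ from $s_{k+1}$. Let $g(\varrho)$ be the value of $|f|p$ at that point, extended by zero, and let $G(\varrho)=\int_0^\varrho g$. The right part is at most $G(t/\mu(s))$. By Hardy's inequality,
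$$
\int_{B_k}G(t/\mu)^2p\le t\int_0^\infty\frac{G(\varrho)^2}{\varrho^2}\,d\varrho\le4t\int_0^\infty g^2=4t\int_{B_{k+1}}f^2p .
$$
The left part is symmetric. Summing over $k$ and adding the three norms gives the first bound.

In the resistance coordinate $d\varrho=ds/p$, the function $p\,Mf$ is at most the uncentered Hardy–Littlewood maximal function of $fp$. Since $\|f\|_p^2=\int(fp)^2d\varrho$, the $L^2$ maximal inequality gives the second bound.

For the third, the supremum defining $\sigma(s)$ is attained at some $J$ with $\tau(J)=t$. Then $|J|\le1$ and $\sigma(s)=1/(p(s)r(J))$. From $|f(s)|\le m(J)^{-1}\int_J|f|p+\int_J|f'|$ we obtain
$$
\sigma|f|\le\frac{A(fp)}{tp}+Mf' .
$$
The weights $p$ and $1/p$ define the same $\tau$, and hence the same operator $A$. The first bound for the weight $1/p$ therefore reads $\|A(fp)/p\|_p\le5\sqrt t\,\|f\|_p$. ∎

**Proof of Proposition 6.** Write an interval containing $s$ as $[s-\theta l,s+(1-\theta)l]$ with $\theta\in[0,1]$. For $A$, it suffices to take the unique $l$ with $\tau=t$, which depends continuously on $\theta$ and on the point of the plane. For $M$ applied to a continuous function, the quotient is continuous in the point and in $(l,\theta)\in[0,1]^2$, after extension to $l=0$. Maxima over these compact parameter sets are continuous. Hence $\rho_1,\rho_2$ are continuous, and they are positive because $\sigma_1,\sigma_2$ are.

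Lemma 11, applied line by line, gives
$$
\|M_1A_2H\|+\|M_2A_1H\|\le K\sqrt{tw},\qquad\|\sigma_kf\|\le5t^{-1/2}\|f\|+K\|\nabla f\|\quad(k=1,2).
$$
The proposition follows. ∎

**Proof of Proposition 7.** For a rectangle $Q=U\times V$ let $\nu(Q)=\iint_Q|H|\,dx\,dy$. We write $m(U,y)$, $r(U,y)$, $\tau(U,y)$ for the quantities attached to the segment $U\times\{y\}$, and similarly for vertical segments.

*Step 1: nearly product rectangles.* Suppose $\nu(Q)\le\log2$. Integrating $H$ gives, for $x,x'\in U$ and $y,y'\in V$,
$$
\pi(x,y)\pi(x',y')\le2\,\pi(x,y')\pi(x',y).\tag{7}
$$
Integrating (7) over $(x',y')\in Q$ shows that $h\le2/\mathbb P(Z\in Q)$ on $Q$. Hence
$$
\mathbb E[h(Z);\,Z\in Q]\le2.\tag{8}
$$
By (7), the ratio $\pi(\cdot,y)/\pi(\cdot,y')$ varies by at most a factor of two on $U$. So for $x\in U$ and intervals $U',U''\subset U$, each of
$$
\tau(U',y),\qquad\frac{r(U',y)}{r(U'',y)},\qquad\pi(x,y)\,r(U,y)\tag{9}
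$$
varies by at most a factor of two as $y$ ranges over $V$. The same holds with the coordinates exchanged.

*Step 2: frames.* A *frame* is a nondegenerate rectangle $Q=U\times V$ with a center $(a,b)$ such that:

- $a$ bisects the resistance $r(U,b)$, and $b$ bisects $r(a,V)$;
- $\nu(Q)\le\log2$, $\ \tau(U,b)\le t/2$, and $\tau(a,V)\le t/2$.

Its first coordinate is
$$
\xi_1(x)=\frac2{r(U,b)}\int_a^x\frac{ds}{\pi(s,b)}\in[-1,1],
$$
and $\xi_2(y)$ is defined in the same way.

A frame is *saturated* if $\nu(Q)=\log2$ or $\tau(U,b)=\tau(a,V)=t/2$. Any frame extends to a saturated one with the same center. To see this, enlarge $U$, keeping it bisected, until $\nu=\log2$ or $\tau(U,b)=t/2$. This occurs before $|U|$ reaches $1$. Then do the same with $V$ if necessary. The enlargement can only decrease $|\xi_1|$ and $|\xi_2|$ at a given point.

We claim that, at every point $(x,y)$ of a saturated frame,
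$$
\xi_1'(x)\le16\rho_1(x,y),\qquad\xi_2'(y)\le16\rho_2(x,y).\tag{10}
$$
By symmetry and (9), it suffices to show that $1/(\pi(x,y)r(U,y))\le4\rho_1(x,y)$.

If $\tau(U,b)=t/2$, then $t/4\le\tau(U,y)\le t$, and so
$$
\frac1{\pi(x,y)r(U,y)}=\frac{m(U,y)}{\pi(x,y)\tau(U,y)}\le4\sigma_1(x,y).
$$
Otherwise $\nu(Q)=\log2$. Since $|U|\le1$ and $\tau(x',V)\le t$ for all $x'\in U$,
$$
\log2\le\int_UA_2H(x',y)\,dx'\le\pi(x,y)\,r(U,y)\,M_1A_2H(x,y).
$$
This proves (10).

*Step 3: successors.* Given a saturated frame $Q$, consider the $81$ points $(a',b')$ whose two coordinates lie in $\frac18\mathbb Z\cap[-\frac12,\frac12]$. For each, let
$$
U''=\{x\in U:|\xi_1(x)-\xi_1(a')|\le\tfrac12\}.
$$
Let $U'$ be the largest subinterval of $U''$ whose resistance at height $b'$ is bisected by $a'$. Since $r(U'',b)=\frac12r(U,b)$, (9) gives
$$
\tau(U',b')\le2\tau(U'',b)\le\tau(U,b)\le t/2 .
$$
Define $V'$ likewise. Then $U'\times V'\subset Q$ is a frame centered at $(a',b')$. We saturate it and call the result a *successor* of $Q$.

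Let $(x,y)\in Q$ have both coordinates in $[-\frac12,\frac12]$. One of the $81$ points is within $\frac1{16}$ of it in each coordinate. For that point, one half of $U'$ is also a half of $U''$. At height $b$, the resistance between $a'$ and $x$ is at most $\frac18$ of the resistance of this half. By (9), the ratio at height $b'$ is at most $\frac14$. The same holds vertically. So $(x,y)$ lies in a successor, with both new coordinates in $[-\frac14,\frac14]$.

*Step 4: covering.* Fix a saturated frame centered at $o$ as generation zero. Taking successors repeatedly gives at most $81^n$ frames in generation $n$.

Follow any path from $o$ to $z$. Whenever a coordinate in the current frame reaches $\pm\frac12$, switch to the successor provided by Step 3. Each switch requires a coordinate to have moved by at least $\frac14$ since the previous one. By (10), this takes length at least $\frac1{64}$. Thus $z$ lies in a frame of some generation $n\le64D(o,z)$.

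Since $64\log162<330$, we have $e^{-330D(o,z)}\le162^{-n}$ for this $n$. By (8),
$$
\mathbb E\big[h(Z)e^{-330D(o,Z)}\big]\le\sum_{n\ge0}2\cdot81^n\cdot162^{-n}=4.\qquad∎
$$

**Proof of Proposition 8.** We use the following form of the Lipton–Tarjan (1979) separator theorem (Thorup, 2004, Lemma 2.3).

> In a finite planar graph with a rooted spanning tree and nonnegative vertex weights, there are three tree paths starting at the root whose removal leaves components of at most half the total weight each.

Let $S=\|\rho\|$. Choose $n\ge80$ with $\mathbb P(Z\in[-n,n]^2)\ge0.99$. Let $\zeta$ be a $(1/n)$-Lipschitz function with values in $[0,1]$, equal to $1$ on $[-n,n]^2$ and to $0$ outside $[-2n,2n]^2$.

Take a square grid on $[-2n,2n]^2$. Make it so fine that, in each closed cell, each $\rho_k$ varies by at most a factor of two and every axis-parallel segment has length at most $S/2$. Give each edge its length, and let $D_\Gamma\ge D$ be the resulting graph distance. Give the lower left corner of each cell the weight $\mathbb P(Z\in\text{cell}\cap[-n,n]^2)$. Set $\Delta=160S$. We first show:

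$(*)$ *Any two vertex sets of weight at least $1/20$ are within graph distance $\Delta$.*

Let $E,E'$ be such sets, at distance $\delta\ge4S$. Interpolate $f=\min(1,D_\Gamma(E,\cdot)/\delta)$ bilinearly on each cell. Then $|\nabla f|\le2\rho/\delta$. Moreover $f\le\frac14$ on the cells of $E$, and $f\ge\frac34$ on those of $E'$. The Poincaré inequality gives
$$
\frac1{40}\le\sqrt{\operatorname{Var}(\zeta f)}\le\frac{2S}\delta+\frac1{80},
$$
which proves $(*)$.

Apply the separator theorem to a shortest-path tree with any root $o'$. Let $N$ be the set of vertices within $\Delta$ of the three paths. We claim that $N$ has weight at least $\frac14$. Otherwise the remaining vertices have weight above $0.74$, and the components divide them into parts of weight at most $\frac12$. These parts can be grouped into two classes, each of weight at least $\frac1{20}$. Any path between the classes meets the separator, so it has length above $2\Delta$. This contradicts $(*)$.

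Let $R$ be the least radius for which the closed graph ball around $o'$ has weight at least $\frac1{20}$. By $(*)$, the annulus $\{R\le D_\Gamma(o',\cdot)\le R+\Delta\}$ misses weight at most $\frac1{10}$. Its intersection with $N$ thus has weight at least $\frac3{20}$.

Each vertex of this intersection is within $\Delta$ of a separator vertex whose distance from $o'$ lies in $[R-\Delta,R+2\Delta]$. On each of the three shortest paths, such vertices are within $3\Delta$ of each other. So some vertex $o$ has a ball of radius $4\Delta$ with weight at least $\frac1{20}$. By $(*)$, the ball of radius $5\Delta$ around $o$ has weight at least $0.94$. Therefore $\mathbb P(D(o,Z)\le5\Delta+S)\ge\frac12$. ∎

## Appendix C. Proof of Theorem 4

By conditioning and rescaling, it suffices to prove
$$
\iint\big(\sqrt\pi-\sqrt{\pi_X\pi_Y}\big)^2\le1040\,w
$$
in the bivariate setting. Translate so that $Y$ has median zero. A vertical slice may have a very large Poincaré constant. We construct a cutoff $\chi$, close to one on average, such that every slice satisfies a Hardy inequality with weight $\chi$.

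**Step 1: an equation on each slice.** Fix $\varepsilon\in(0,1)$, and let $L=\varepsilon^{-2}$ and $\lambda=\frac18$. For fixed $x$, write $p=\pi(x,\cdot)$ and let primes denote $\partial_y$. Consider on $[0,L]$ the problem
$$
-(pu')'=\lambda p\,u(1-u^2),\qquad u(0)=\varepsilon,\quad u(L)=1.\tag{11}
$$
Minimize $\int_0^L\big(u'^2+\frac\lambda2(1-u^2)^2\big)p$ over $H^1$ functions with these boundary values. Replacing $u$ by $\min(1,\max(\varepsilon,|u|))$ does not increase the functional. This yields a $C^2$ solution with $\varepsilon\le u\le1$, and hence $u'(L)\ge0$.

Positive solutions are unique, by the argument of Brezis and Oswald (1986). Given two of them, test their equations with $(u_1^2-u_2^2)/u_1$ and $(u_2^2-u_1^2)/u_2$, and add:
$$
\int_0^L(u_1^2+u_2^2)\Big(\frac{u_1'}{u_1}-\frac{u_2'}{u_2}\Big)^2p=-\lambda\int_0^L(u_1^2-u_2^2)^2p .
$$
This forces $u_1=u_2$.

For $f\in C^1[0,L]$ with $f(0)=0$, Picone's identity $f'^2=u^2((f/u)')^2+u'(f^2/u)'$ gives
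$$
\int_0^L\big(f'^2-\lambda(1-u^2)f^2\big)p=\int_0^Lu^2\big((f/u)'\big)^2p+(pu'f^2)(L)\ge0.\tag{12}
$$

By (12), the linearization of (11) with zero boundary values has quadratic form at least $2\lambda\int u^2f^2p$, so it is invertible. After division by $p$, equation (11) depends on $x$ only through $\partial_y\log\pi$, whose $x$-derivative $H$ is continuous. The implicit function theorem and uniqueness show that $x\mapsto u(x,\cdot)\in C^2[0,L]$ is continuously differentiable.

Solve the reflected problem on $[-L,0]$, and set $u=1$ for $|y|>L$. Then $W=u^2$ and $\chi=1-W$ are locally Lipschitz on $\mathbb R^2$.

**Step 2: the $x$-derivative of $W$.** In Steps 2 and 3, integrals are over $[0,L]$; the interval $[-L,0]$ is treated identically. The function $v=\partial_xu$ vanishes at both endpoints and solves
$$
-(pv')'-\lambda(1-3u^2)pv=Hpu' .
$$
Put $\eta=v/u$, and define $a,b,e\ge0$ and $\omega$ by
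$$
a^2=\int u^2u'^2\eta^2p,\quad b^2=\int u^2\eta'^2p,\quad e^2=\int u^4\eta^2p,\quad\omega=\int H^2p .
$$
Testing the equation for $v$ with $v$, and using (12), gives
$$
b^2+2\lambda e^2=\int Hu'u\eta\,p\le a\sqrt\omega .
$$
Testing (11) with $u^3\eta^2$, and using $u\le1$, gives $3a^2\le2ab+\lambda e^2$. Hence $2a^2\le b^2+\lambda e^2\le a\sqrt\omega$. It follows that $a\le\sqrt\omega/2$ and $2\lambda e^2\le\omega/2$. Since $\int(\partial_xW)^2p=4e^2$, integration over $x$ yields
$$
\mathbb E(\partial_xW)^2\le w/\lambda=8w.\tag{13}
$$

**Step 3: $W$ is small.** Let $g$ be affine with $g(0)=\varepsilon^3$ and $g(L)=1$. Then $g\ge0$ and $0\le g'\le\varepsilon^2\le\varepsilon u$. Testing (11) with $u^3-g$ gives
$$
3\int u^2u'^2p\le\varepsilon\int u|u'|\,p+\lambda\int u^4p .
$$
Using $\varepsilon u|u'|\le u^2u'^2+\varepsilon^2/4$ and integrating over $x$, we get
$$
\mathbb E(\partial_yW)^2\le\tfrac14\mathbb EW^2+\tfrac12\varepsilon^2 .
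$$
The function $W-\varepsilon^2$ vanishes on the line $y=0$. Apply (4) to its restrictions to the two half-planes, each extended by zero. This gives
$$
\mathbb EW^2\le2\varepsilon^2+2\,\mathbb E|\nabla W|^2\le16w+\tfrac12\mathbb EW^2+3\varepsilon^2 .
$$
Therefore
$$
\mathbb EW^2\le32w+6\varepsilon^2,\qquad\mathbb E|\nabla W|^2\le16w+2\varepsilon^2.\tag{14}
$$

**Step 4: comparison of the slices.** Let
$$
s(x,y)=\int_0^yH(x,y')\,dy'=\partial_x\log\frac{\pi(x,y)}{\pi(x,0)} .
$$
By (12), $\mathbb E[\chi s^2]\le8w$. Write $|\cdot|_2$ for the norm of $L^2(\mathbb R,dy)$, and define
$$
\psi_x=\sqrt{\pi(\cdot|x)},\qquad k_x=\chi(x,\cdot)\sqrt{\pi(x,\cdot)/\pi(x,0)},\qquad\phi_x=k_x/|k_x|_2 .
$$
The function $k_x$ is nonzero and compactly supported, so $x\mapsto\phi_x$ is a $C^1$ curve of unit vectors. Moreover,
$$
|\partial_x\phi_x|_2^2\le\frac{|\partial_xk_x|_2^2}{|k_x|_2^2}=\frac{\int(\partial_x\chi+\chi s/2)^2\pi\,dy}{\int\chi^2\pi\,dy}.
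$$
Together with (13), this gives
$$
\mathbb E\big[\chi^2|\partial_x\phi_X|_2^2\big]\le\big(\sqrt{8w}+\sqrt{2w}\big)^2=18w .
$$

Apply the Poincaré inequality to the Hilbert-valued map $F(x,y)=\chi(x,y)\phi_x$. Since $\partial_x\phi_x$ is orthogonal to $\phi_x$,
$$
\mathbb E|F-\mathbb EF|_2^2\le\mathbb E|\nabla\chi|^2+18w\le34w+2\varepsilon^2 .
$$
Next, $|F(x,y)-\phi_x|_2=W(x,y)$. Because $\phi_x$ is the normalization of $\chi(x,\cdot)\psi_x$, we also have $|\psi_x-\phi_x|_2\le2|W(x,\cdot)\psi_x|_2$. Thus
$$
\big(\mathbb E|\psi_X-\mathbb EF|_2^2\big)^{1/2}\le\sqrt{34w+2\varepsilon^2}+3\sqrt{\mathbb EW^2}.
$$
Replacing $\mathbb EF$ by $\bar\psi=\mathbb E\psi_X$ can only decrease the left side. Using (14) and letting $\varepsilon\to0$, we find
$$
1-|\bar\psi|_2^2=\mathbb E|\psi_X-\bar\psi|_2^2\le\big(\sqrt{34}+3\sqrt{32}\big)^2w\le520w .
$$
Finally, Jensen's inequality gives $0\le\bar\psi\le\sqrt{\pi_Y}$, and so
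$$
\iint\big(\sqrt\pi-\sqrt{\pi_X\pi_Y}\big)^2=2-2\int\bar\psi\sqrt{\pi_Y}\le2\big(1-|\bar\psi|_2^2\big)\le1040\,w.\qquad∎
$$

## Appendix D. Proof of Proposition 9

**Step 1: construction.** Let $\varphi$ be the probability density proportional to $(1-s^2)_+^4$, and let $\varphi_\delta(s)=\delta^{-1}\varphi(s/\delta)$. Put $\delta_v=4^{-|v|}$ and $y_\varnothing=0$. Give the children of $v$ the heights $y_v\pm\frac98\delta_v$, one sign each.

The intervals $[y_u-\delta_u,y_u+\delta_u]$ with $u\in T_v$ all lie within $\frac32\delta_v$ of $y_v$. It follows that the heights are distinct, and that two such intervals can meet only if one vertex is an ancestor of the other.

Choose distinct points $x_v$ with $\big|x_v-\frac32|v|\big|\le\frac14$. For small $\varepsilon>0$, set
$$
a_v(x)=\varphi\big(x-\tfrac32|v|\big)+\varphi_\varepsilon(x-x_v),\qquad b_v(y)=g_v\delta_v^2\,\varphi_{\delta_v}(y-y_v)+m_v\,\varphi_\varepsilon(y-y_v).
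$$
We call the terms containing $\varphi_\varepsilon$ the spikes. Let $q_v(x,y)=a_v(x)b_v(y)$ and $q=\sum_vq_v$. With $\gamma$ the standard Gaussian density on $\mathbb R^2$, define
$$
\pi=(q+\theta\gamma)/\mathcal Z,\qquad0<\theta\le g_\varnothing .
$$
The normalizing constant $\mathcal Z$ lies in $[2,5]$. Given the tree and its weights, we take $\varepsilon$ sufficiently small, and then $\theta$ sufficiently small.

The supports of $a_u$ and $a_v$ are disjoint when the depths differ by two or more. Hence two terms of $q$ overlap only for a parent $u$ and its child $v$. In the coordinates $x'=x-\frac32|u|$ and $y'=\pm(y-y_u)/\delta_u$, their overlap is $(\frac12,1)\times(\frac78,1)$. It contains no spike, and on it
$$
q=g_v\delta_u\Big[\frac{g_u}{g_v}\varphi(x')\varphi(y')+\frac14\varphi\big(x'-\tfrac32\big)\varphi\big(4y'-\tfrac92\big)\Big].\tag{15}
$$

**Step 2: the score.** Where $f>0$,
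$$
f\,(\partial_x\partial_y\log f)^2\le\Phi(f):=\frac{2(\partial_x\partial_yf)^2}f+\frac{|\nabla f|^4}{f^3}.
$$
The expression $\Phi$ is convex and homogeneous of degree one in $(f,\nabla f,\partial_x\partial_yf)$, so it is subadditive. The functions $\varphi'^2/\varphi$ and $\varphi'^4/\varphi^3$ are bounded. Therefore $\Phi$ is bounded on any finite positive combination of products of rescaled translates of $\varphi$.

Outside the overlaps and a null set, $q$ is locally a product. By (15) and the bound $1\le g_u/g_v\le2$, the overlap of $v$ with its parent $u$ contributes at most $Kg_v\delta_u\cdot\delta_u^{-2}\cdot\delta_u=Kg_v$. Thus
$$
\int_{\{q>0\}}q\,(\partial_x\partial_y\log q)^2\le K\sum_{v\ne\varnothing}g_v .
$$
Off the support of $q$, the density $\pi$ is locally a product. On the bounded set $\{q>0\}$, we have $\Phi(q+\theta\gamma)\le\Phi(q)+\Phi(\gamma)$. Dominated convergence as $\theta\to0$ gives the score bound for small $\theta$. (If $T$ is a single vertex, the proposition holds with $\pi=\gamma$.)

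**Step 3: the Poincaré constant.** For $|s_0|\le\frac14$ and $f\in C^1(\mathbb R)$,
$$
\int(f-f(s_0))^2\varphi\le K\int f'^2\varphi.\tag{16}
$$
This follows from Cauchy–Schwarz, because $\varphi(s)\le K\varphi(s')$ whenever $s'$ lies between $s_0$ and $s$. By scaling, (16) also holds for $\varphi_\delta$ with $\delta\le1$ and $s_0=0$.

Now let $f$ be bounded and $C^1$ on $\mathbb R^2$, and put
$$
\mathcal E_v=\int|\nabla f|^2q_v,\qquad F_v(x)=\int f(x,y)\varphi_\varepsilon(y-y_v)\,dy,\qquad f_v=F_v(x_v).
$$
Applying (16) to both terms of $b_v$ gives
$$
\int(f(x,y)-f(x,y_v))^2b_v\,dy\le K\int(\partial_yf)^2b_v\,dy .
$$
By Jensen's inequality, the left side dominates $m_v(F_v(x)-f(x,y_v))^2$. Since $\int b_v\le2m_v$, we may therefore replace $f(x,y_v)$ by $F_v(x)$ in this estimate. Applying (16) to both terms of $a_v$ gives
$$
m_v\int(F_v-f_v)^2a_v\le Km_v\int F_v'^2a_v\le K\mathcal E_v.\tag{17}
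$$
Together these estimates yield
$$
\int(f-f_v)^2q_v\le K\mathcal E_v.\tag{18}
$$

Let $u=v^-$. The interval spanned by the spikes of $b_u$ and $b_v$ has length at most $2\delta_u$, and on it $b_u+b_v\ge c\,g_v\delta_u$. By Cauchy–Schwarz,
$$
g_v(F_u(x)-F_v(x))^2\le K\int(\partial_yf)^2(b_u+b_v)\,dy .
$$
Integrate over $x'\in[\frac58,\frac78]$, where $a_u,a_v\ge c$. Using (17) and $g_v\le\min(m_u,m_v)$, we obtain
$$
g_v(f_v-f_{v^-})^2\le K(\mathcal E_v+\mathcal E_{v^-}).
$$
Cauchy–Schwarz along paths to the root, with the assumption on subtrees, gives
$$
\sum_vm_v(f_v-f_\varnothing)^2\le L\sum_{v\ne\varnothing}\Big(\sum_{u\in T_v}m_u\Big)(f_v-f_{v^-})^2\le KL^2\sum_v\mathcal E_v .
$$
Combined with (18) and $\int q_v\le4m_v$, this shows that
$$
\int(f-f_\varnothing)^2q\le KL^2\int|\nabla f|^2q .
$$

On $[-\frac12,\frac12]^2$ we have $q\ge c\,g_\varnothing\ge c\,\theta$. The Gaussian Poincaré inequality therefore gives
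$$
\theta\int(f-f_\varnothing)^2\gamma\le K\theta\int|\nabla f|^2\gamma+K\int(f-f_\varnothing)^2q .
$$
The last two displays prove that $C_P(\pi)\le KL^2$.

**Step 4: the mutual information.** Let $U_v=[x_v-\varepsilon,x_v+\varepsilon]$ and $V_v=[y_v-\varepsilon,y_v+\varepsilon]$. The rectangles $U_v\times V_v$ are disjoint, and each has probability $P_v\ge m_v/\mathcal Z\ge m_v/5$.

As $\varepsilon\to0$, the $q$-masses of the strips $U_v\times\mathbb R$ and $\mathbb R\times V_v$ tend to limits of at most $2m_v$. So for small $\varepsilon$, each strip has probability at most $3m_v/\mathcal Z$. The product $P_v'$ of these two probabilities then satisfies $P_v/P_v'\ge2/(9m_v)$.

The mutual information is the integral of $h\log h-h+1$ against $\pi_X\pi_Y$, and this integrand is nonnegative and convex in $h$. By Jensen's inequality, the rectangle $U_v\times V_v$ contributes at least
$$
P_v\Big(\log\frac{P_v}{P_v'}-1\Big)_+\ge\frac{m_v}5\log_+\frac1{13m_v}.
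$$
Summing over $v$ completes the proof. ∎

## References

E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.

M. Arnese and D. Lacker. Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460, 2026.

R. Baptista, Y. Marzouk, R. E. Morrison and O. Zahm. Learning non-Gaussian graphical models via Hessian scores and triangular transport. arXiv:2101.03093, 2021.

R. Baptista, Y. Marzouk and O. Zahm. Gradient-based data and parameter dimension reduction for Bayesian models: an information theoretic perspective. arXiv:2207.08670, 2022.

P. Biswal, J. R. Lee and S. Rao. Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. *Journal of the ACM*, 57, 2010.

H. Brezis and L. Oswald. Remarks on sublinear elliptic equations. *Nonlinear Analysis*, 10, 1986.

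T. Cui and X. T. Tong. A unified performance analysis of likelihood-informed subspace methods. *Bernoulli*, 28, 2022.

R. Fulsche and M. Nursultanov. Spectral theory for Sturm–Liouville operators with measure potentials through Otelbaev's function. arXiv:2007.01624, 2020.

M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. *American Journal of Mathematics*, 105, 1983.

P. W. Holland and Y. J. Wang. Dependence function for continuous bivariate densities. *Communications in Statistics – Theory and Methods*, 16, 1987.

D. Lacker, S. Mukherjee and L. C. Yeung. Mean field approximations via log-concavity. arXiv:2206.01260, 2022.

F. Li, A. Belhadji and Y. Marzouk. Nonlinear Bayesian optimal experimental design using logarithmic Sobolev inequalities. arXiv:2402.15053, 2024.

M. T. C. Li, T. Cui, F. Li, Y. Marzouk and O. Zahm. Sharp detection of low-dimensional structure in probability measures via dimensional logarithmic Sobolev inequalities. arXiv:2406.13036, 2024.

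R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics*, 36, 1979.

B. Muckenhoupt. Hardy's inequality with weights. *Studia Mathematica*, 44, 1972.

Y. Rabinovich. On average distortion of embedding metrics into the line. *Discrete & Computational Geometry*, 39, 2008.

A. Spantini, D. Bigoni and Y. Marzouk. Inference via low-dimensional couplings. *Journal of Machine Learning Research*, 19, 2018.

M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *Journal of the ACM*, 51, 2004.

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23, 1995.
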